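# The Parameterized Complexity of Finding Locally Optimal Vertex Covers under Finitely Many Forbidden Subgraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A vertex cover is $k$-optimal if no swap of at most $k$ vertices turns it into a smaller vertex cover. Hill-climbing finds such a cover in $f(k)\cdot n^{O(1)}$ time when the degree is bounded, that is, when a star is forbidden as a subgraph. We determine which subgraphs can take the place of the star. Our lower bounds assume that CLIQUE has no randomized fixed-parameter algorithm. First, we show that for every fixed $g$, no $f(k)\cdot n^{O(1)}$-time algorithm finds a $k$-optimal vertex cover in graphs of girth greater than $g$. This holds even if every $k$-optimal cover of the input is minimum. Then, we classify all graph classes defined by finitely many forbidden subgraphs. Searching the $k$-swap neighborhood is fixed-parameter tractable exactly if a forest of subdivided stars is forbidden. Permissive local search and the computation of a $k$-optimal cover are fixed-parameter tractable exactly if some forest is forbidden.

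## Introduction

MINIMUM VERTEX COVER asks for a smallest vertex set that meets every edge of a graph. The problem is NP-hard, but local search often solves it to optimality. An *improving $k$-swap* for a vertex cover $C$ is a set $S$ of at most $k$ vertices such that the symmetric difference $C\oplus S$ is a smaller vertex cover. If there is none, then $C$ is *$k$-optimal*. One step of hill-climbing solves the following problem.

> LS-VERTEX COVER
> **Input:** A graph $G$, a vertex cover $C$, and an integer $k$.
> **Task:** Return an improving $k$-swap, or report correctly that $C$ is $k$-optimal.

Katzmann and Komusiewicz (2017) solve this problem in $O(2^k(\Delta-1)^{k/2}\cdot k\cdot n)$ time on graphs with $n$ vertices and maximum degree $\Delta$. In their experiments, hill-climbing with $k=21$ reached a minimum cover in 91% of the benchmark networks. Such networks may have very large degrees, so one would like to know which weaker sparsity conditions can replace the degree bound. Bounded local treewidth (Fellows et al. 2012) and bounded $h$-index (Komusiewicz and Morawietz 2022b) suffice. In contrast, the problem is W[1]-hard on 2-degenerate graphs (Gaspers et al. 2012).

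This hardness does not settle the matter, because a user of local search needs less than LS-VERTEX COVER provides. Katzmann and Komusiewicz close by pointing to *permissive* local search (Marx and Schlotter 2011), which is tractable on some classes where the strict problem is hard (Gaspers et al. 2012). We consider this relaxation and two weaker tasks. Call the radius $k$ *sufficient* for $G$ if every $k$-optimal vertex cover of $G$ is minimum.

> PERMISSIVE LS-VERTEX COVER
> **Input:** A graph $G$, a vertex cover $C$, and an integer $k$.
> **Task:** Return any smaller vertex cover, or report correctly that $C$ is $k$-optimal.

> LOCALLY OPTIMAL VERTEX COVER
> **Input:** A graph $G$ and an integer $k$.
> **Task:** Return any $k$-optimal vertex cover.

> SUFFICIENT-RADIUS VERTEX COVER
> **Input:** A graph $G$ and a radius $k$ that is promised to be sufficient for $G$.
> **Task:** Return a minimum vertex cover.

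An algorithm for any of the four problems solves the next one with polynomial overhead. The last problem idealizes the experimental situation: hill-climbing is known to succeed from every start, and we may use any method to match it.

Our main result is that even this last problem is hard on graphs without short cycles. Unless CLIQUE has a randomized fixed-parameter algorithm, it cannot be solved in $f(k)\cdot n^{O(1)}$ time on graphs of girth greater than $g$, for any fixed $g$ (Theorem 7). Under the same assumption, therefore, $\Delta$ cannot be replaced by the clique number, the size of a largest biclique, or the maximum number of common neighbors of two vertices. For comparison, INDEPENDENT SET and DOMINATING SET, parameterized by solution size, are tractable at girth five (Raman and Saurabh 2008).

The theorem completes the following classification of the graph classes defined by a finite set $\mathcal F$ of forbidden subgraphs (Theorem 10). A *spider forest* is a forest in which every component has at most one vertex of degree greater than two. The terms "FPT" and "hard" are defined in the preliminaries.

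| $\mathcal F$ contains | LS-VERTEX COVER | The three relaxations |
|---|---|---|
| a spider forest | FPT | FPT |
| a forest, but no spider forest | hard | FPT |
| no forest | hard | hard |

The first two rows follow from known techniques. Our contribution is the hardness of the relaxations in the last row, where the existing reductions fail. Subdividing edges raises the girth, but it produces 2-degenerate graphs, on which the relaxations are tractable. The lower bound for permissive search in general graphs (Komusiewicz and Morawietz 2022b) places an INDEPENDENT SET instance inside the cover, and such instances are easy at large girth. Finally, an algorithm may return any local optimum, so a reduction must control all of them. The difficulty also differs from the weighted case, where finding a 3-optimal solution is PLS-complete (Komusiewicz and Morawietz 2022a). Here, hill-climbing always stops after at most $n$ steps.

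The proof has three parts. We first show that graphs of large girth can simulate a simple kind of set system, such that every local optimum yields a *stable* set of the system. Next, we encode CLIQUE in the small stable sets. Finally, we eliminate all large stable sets without creating short cycles.

**Preliminaries.** Graphs are simple and undirected. For a vertex set $X$, we write $N(X)$ for the set of vertices outside $X$ that have a neighbor in $X$. The *girth* is the length of a shortest cycle. A graph is *$d$-degenerate* if every nonempty subgraph has a vertex of degree at most $d$. An independent set is *$k$-optimal* if its complement is a $k$-optimal vertex cover.

The letter $f$ denotes a computable function, not always the same one. A problem is *FPT* if it can be solved in $f(k)\cdot n^{O(1)}$ time. We call a problem *hard* if a bounded-error randomized FPT algorithm for it yields one for CLIQUE parameterized by the clique size. In other words, it is W[1]-hard under randomized reductions.

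## On the Structure of Local Optima

A *quota system* consists of

- a set of *resources*, each resource $r$ having an integer *quota* $\theta(r)\ge1$,
- a set of *items*, each item $x$ *demanding* a set $R(x)$ of resources, and
- a *conflict graph* on the items.

The system has *width* at most $w$ if $\theta(r)\le w$ and $|R(x)|\le w$ for all $r$ and $x$. For a set $X$ of items, let $R(X):=\bigcup_{x\in X}R(x)$. A set $X$ that is independent in the conflict graph is

- *stable* if every $r\in R(X)$ is demanded by at least $\theta(r)$ items of $X$, and
- *profitable* if $|X|>\sum_{r\in R(X)}(\theta(r)-1)$.

The empty set is always stable. To turn a system into a graph, we represent each item by a gadget that a local optimum must swap almost completely or not at all.

**Lemma 1.** *For all positive integers $g,\omega,p$, there is a bipartite graph $(B\uplus W,E)$ with $(2\omega p)^{O(g)}$ vertices and girth greater than $g$ such that*

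1. *$|B|=|W|+\omega$,*
2. *every nonempty $Y\subseteq B$ satisfies $|N(Y)|>|Y|$ or $N(Y)=W$, and*
3. *$B$ contains $p$ vertices, called ports, at pairwise distance greater than $g$.*

*Proof.* Choose primes $a,b\equiv1\pmod 4$ with $a>4(\omega+1)^2$ and $b>p(a+1)^{g+1}$, each within a constant factor of its bound. Lubotzky, Phillips, and Sarnak (1988) construct a connected $(a+1)$-regular graph on $b(b^2-1)$ or $b(b^2-1)/2$ vertices with girth at least $2\log_a b>g$. Its eigenvalues other than $\pm(a+1)$ have absolute value at most $2\sqrt a$. If it is not bipartite, take its bipartite double cover, which retains the girth and eigenvalue bounds. Let $B$ and $W'$ be the two sides, each of size $h\ge b$. A ball of radius $g$ has fewer than $(a+1)^{g+1}$ vertices, so the ports can be chosen greedily.

Let $Y\subseteq B$ be nonempty, and suppose that $Z:=W'\setminus N(Y)$ is nonempty. Put $y:=|N(Y)|-|Y|=h-|Y|-|Z|$. By regularity, $y\ge0$. There is no edge between $Y$ and $Z$, so the bipartite expander mixing lemma (Haemers 1995) gives
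$$\frac{(a+1)|Y||Z|}{h}\le 2\sqrt a\,\sqrt{|Y||Z|\Big(1-\frac{|Y|}h\Big)\Big(1-\frac{|Z|}h\Big)}.$$
Squaring and rearranging yields
$$(\omega+1)^2<\frac{(a+1)^2}{4a}\le\frac{(|Z|+y)(|Y|+y)}{|Y||Z|}\le(1+y)^2 .$$
Thus $y>\omega$. Now obtain $W$ by deleting any $\omega$ vertices of $W'$. This gives Properties 1 and 2, and it decreases neither distances nor the girth. □

**Lemma 2.** *Suppose we are given an integer $\sigma\ge1$ and a quota system $\Sigma$ of width at most $w$ whose conflict graph has girth greater than $g$. In $f(g,w,\sigma)\cdot|\Sigma|^{O(1)}$ time, we can compute a graph $G$ of girth greater than $g$, an independent set $I_0$, and an integer $k\le(2w\sigma)^{O(g)}$ with the following properties.*

1. *If every stable set has at most $\sigma$ items, then $k$ is sufficient for $G$.*
2. *If only the empty set is stable, then $I_0$ is a maximum independent set.*
3. *If some profitable set has at most $\sigma$ items, then $I_0$ is not maximum.*

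*Proof.* Let $\omega:=w\sigma+1$ and $p:=w^2\omega(\omega+1)+2\omega+1$. Find a smallest graph as in Lemma 1 by exhaustive search, and let $z$ be its number of vertices. Designate $2\omega+1$ of its ports as *conflict ports* and number them. We build $G$ as follows.

- For every item $x$, add a copy of this gadget with sides $B_x$ and $W_x$.
- For every resource $r$, add a set $U_r$ of $(\theta(r)-1)\omega+1\le w\omega$ vertices.
- For every item $x$, every $r\in R(x)$, and every $u\in U_r$, join $u$ to $\omega+1$ non-conflict ports of $B_x$. Use each port at most once.
- For every conflict $\{x,x'\}$ and every $i$, join the $i$th conflict ports of $B_x$ and $B_{x'}$.

Let $I_0$ be the union of all sets $W_x$ and $U_r$. This set is independent. Let $k_0:=wz+w^2\omega$ and $k:=2\sigma k_0$.

We first check the girth. A cycle within one gadget has length greater than $g$. Any other cycle that uses a gadget edge contains a path between two distinct ports of that gadget, so it also has length greater than $g$. The remaining edges form vertex-disjoint stars and copies of the conflict graph.

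Now let $I$ be a $k_0$-optimal independent set. Call an item $x$ *active* if $I\cap B_x\ne\emptyset$, and let $X$ be the set of active items. We claim that
$$X\text{ is stable}\quad\text{and}\quad|I\oplus I_0|\le k_0|X|.\tag{1}$$

Let $x$ be active and let $Y:=I\cap B_x$. All neighbors of $W_x$ lie in $B_x$. Hence, replacing $Y$ by $N(Y)\cap W_x$ yields an independent set, and it changes at most $z$ vertices. This swap is not improving, so $|N(Y)\cap W_x|\le|Y|$. By Lemma 1, we get $W_x\subseteq N(Y)$ and thus $|Y|\ge|W_x|$. Consequently,
$$I\cap W_x=\emptyset\quad\text{and}\quad|B_x\setminus I|\le\omega.\tag{2}$$

The gadgets of two conflicting items are joined by $2\omega+1$ disjoint edges. By (2), the two items cannot both be active. Likewise, if $r\in R(X)$, then every vertex of $U_r$ has $\omega+1$ neighbors in the gadget of an active item. One of them is in $I$, and so $U_r\cap I=\emptyset$.

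Suppose that some $r\in R(X)$ is demanded by at most $\theta(r)-1$ active items. For each such item $x$, replace $I\cap B_x$ by $W_x$. This loses at most $(\theta(r)-1)\omega$ vertices in total. Afterwards, we can add all $(\theta(r)-1)\omega+1$ vertices of $U_r$. The resulting swap is improving and has size at most $wz+w\omega\le k_0$, a contradiction. Hence, $X$ is stable.

Since $I$ is inclusion-maximal, it contains $W_x$ for every inactive $x$ and $U_r$ for every $r\notin R(X)$. Thus $|I\oplus I_0|\le(z+w^2\omega)|X|$, which proves (1).

For Property 1, let $I$ be $k$-optimal and let $I^*$ be maximum. By (1), both differ from $I_0$ in at most $\sigma k_0$ vertices. Therefore $|I\oplus I^*|\le k$, which forces $|I|=|I^*|$. For Property 2, (1) gives $I^*=I_0$.

For Property 3, let $X$ be profitable with $|X|\le\sigma$. In $I_0$, replace $W_x$ by $B_x$ for all $x\in X$, and remove $U_r$ for all $r\in R(X)$. The result is independent, and its size exceeds $|I_0|$ by
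$$\omega\Big(|X|-\sum_{r\in R(X)}(\theta(r)-1)\Big)-|R(X)|\ \ge\ \omega-w\sigma=1.\qquad\square$$

## A Reduction from Clique

To keep the radius sufficient in yes-instances too, we start from instances with at most one solution. In UNIQUE CLIQUE, we are given an $\ell$-partite graph $H$ on $\nu$ vertices that has at most one $\ell$-clique, and we must decide whether it has one. The parameter is $\ell$. The next lemma is a standard use of the isolation technique of Valiant and Vazirani (1986).

**Lemma 3.** UNIQUE CLIQUE *is hard.*

*Proof.* CLIQUE reduces to the case of $\ell$-partite graphs by taking $\ell$ copies $V_1,\dots,V_\ell$ of the vertex set and joining copies of adjacent vertices in different parts. For $i=1,\dots,\ell$, choose $j\in\{1,\dots,\lceil\log_2\nu\rceil+1\}$ uniformly, and keep each vertex of $V_i$ independently with probability $2^{-j}$.

Suppose that, before round $i$, exactly $u\ge1$ vertices of $V_i$ lie in surviving $\ell$-cliques. One choice of $j$ satisfies $2u\le2^j<4u$. For this choice, exactly one of these vertices is kept with probability $u2^{-j}(1-2^{-j})^{u-1}\ge1/8$. Hence, a yes-instance retains exactly one $\ell$-clique with probability at least $(8\log_2\nu+16)^{-\ell}\ge1/(f(\ell)\nu)$. A no-instance remains a no-instance. It thus suffices to run an algorithm for UNIQUE CLIQUE on $O(f(\ell)\nu)$ samples, reducing its error by majority votes. □

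Fix $g\ge4$ and an instance $H$ of UNIQUE CLIQUE with $\ell\ge3$. Define
$$m:=\binom\ell2,\qquad L:=\ell(2\ell+3),\qquad M:=m(L+2),$$
$$q:=\max\{q_0,\lceil\nu^{1/(6gL)}\rceil\},\qquad Q:=q^{6g}.$$
Here, $q_0$ is an integer large enough for the estimates below. These estimates are explicit and do not depend on $H$, so $q_0$ is computable from $\ell$ and $g$. We have
$$\nu\le Q^L\le(2q_0)^{6gL}\,\nu.\tag{3}$$

We now define the *core system*. Create $2MQ^L$ *tags*. For each tag $t$, draw a set $A_t\subseteq V(H)$ by including every vertex with probability $Q^{-(2\ell+3)}$. All choices are independent.

- The resources are the tags, with quota $m$, and the edges of $H$, with quota $L+2$.
- The items are the pairs $(e,t)$ of an edge $e$ and a tag $t$ with $e\subseteq A_t$. The item $(e,t)$ demands $e$ and $t$.
- There are no conflicts.

The tags form a random threshold graph, an idea due to Lin (2018): a given $\ell$-set typically lies in many sets $A_t$, while every $(\ell+1)$-set lies in few. Bhattacharyya et al. (2021) derive from Lin's reduction a constant-factor gap for the size of subgraphs with prescribed minimum degrees. We need a similar statement for all stable sets with up to $Q$ items. Let $\sigma_0:=(3M\ell)^3(L+2)$.

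**Lemma 4.** *With probability at least $0.95$, the core system has the following properties.*

1. *Every stable set with at most $Q$ items has at most $\sigma_0$ items, and it is empty if $H$ has no $\ell$-clique.*
2. *If $H$ has an $\ell$-clique, then there is a profitable set with $mM$ items.*

*Proof.* Let $U\subseteq V(H)$ have size $u$, where $1\le u\le2Q$. For each tag $t$, let $Y_t:=|A_t\cap U|$ if this number exceeds $\ell$, and let $Y_t:=0$ otherwise. Since $(2\ell+1)(\ell+1)=L+1$,
$$\mathbb E\big[Q^{Y_t}\big]\le1+\sum_{j>\ell}\big(u\cdot Q^{-(2\ell+3)}\cdot Q\big)^j\le1+\sum_{j>\ell}\big(2Q^{-(2\ell+1)}\big)^j\le1+2^{\ell+2}Q^{-(L+1)}.$$
By independence, $\mathbb E\big[Q^{\sum_tY_t}\big]\le\exp(2^{\ell+3}M/Q)\le2$. By Markov's inequality, the bound
$$\sum_tY_t\le(L+1)u\tag{4}$$
fails with probability at most $2Q^{-(L+1)u}$. There are at most $\nu^u\le Q^{Lu}$ sets of size $u$. Thus, (4) holds for all these sets $U$, except with probability at most $2/(Q-1)$.

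Call $t$ a *clique tag* if $A_t$ contains an $\ell$-clique. If $H$ has exactly one $\ell$-clique, then the number of clique tags is binomially distributed with mean $2M$. By Chebyshev's inequality, it lies between $M$ and $3M$, except with probability at most $2/M\le2/87$. Assume from now on that neither exceptional event occurs.

Let $X$ be a nonempty stable set with at most $Q$ items. Let $T$ be the set of tags in $R(X)$, and let $U$ be the set of endpoints of the edges in $R(X)$. Then $u:=|U|\le2Q$. By the edge quotas, every vertex of $U$ lies in $A_t$ for at least $L+2$ tags $t\in T$. By the tag quotas, $A_t\cap U$ spans at least $m$ edges for each $t\in T$. Hence, every $t\in T$ with $|A_t\cap U|\le\ell$ is a clique tag. If $c$ is the total number of clique tags, then (4) gives
$$(L+2)u\le\sum_{t\in T}|A_t\cap U|\le(L+1)u+\ell c.$$
Thus $u\le\ell c$. This is impossible if $H$ has no $\ell$-clique. Otherwise, $u\le3M\ell$, and (4) gives $|T|\le(L+1)u+3M\le3M\ell(L+2)$. Hence, $|X|\le u^2|T|\le\sigma_0$.

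For Property 2, take all pairs of one of the $m$ clique edges and one of $M$ fixed clique tags. This set is profitable because $mM>M(m-1)+m(L+1)$. □

## Excluding Large Stable Sets

The core system may have large stable sets that are unrelated to cliques. It would be easy to exclude them by partitioning the items into a few cliques of the conflict graph. At large girth, we only have the following weaker tool, due to Erdős (1959).

**Lemma 5.** *For fixed $g\ge4$, one can sample in time polynomial in $N$ a graph on $N$ vertices with girth greater than $g$. With probability tending to one as $N$ grows, all its independent sets have size at most $N^{1-1/(3g)}$.*

*Proof.* Draw a random graph on $2N$ vertices with edge probability $\pi:=\lfloor N^{1/(2g)}\rfloor/N$. For $s:=\lceil N^{1-1/(3g)}\rceil$, the expected number of independent $s$-sets is at most $(2Ne^{-\pi(s-1)/2})^s$, which tends to zero. The expected number of cycles of length at most $g$ is at most $g2^g\sqrt N$. Delete a vertex of such a cycle as long as one exists. With probability tending to one, at least $N$ vertices remain, and we keep $N$ of them. Otherwise, we output an edgeless graph. □

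Using this graph as the conflict graph on the items would lower the exponent in our bound on their number only slightly. We therefore use many such graphs, each responsible for one narrow range of sizes.

Let $J:=24gL$ and $d:=3(J+1)$. By (3), there are at most $\nu^2\cdot2MQ^L\le Q^{4L}=q^J$ core items. We obtain the *guarded system* by adding the following for every *level* $j\in\{6g,\dots,J-1\}$.

- Add $q^{j+2}$ resources with quota 2, called *guards*.
- For each guard, add an item that demands only this guard, called its *partner*.
- Place a conflict graph from Lemma 5 on the partners of level $j$.
- Let every core item draw $d$ guards of level $j$, uniformly and independently with repetition, and demand them.

The idea is that a set of core items has many guards that it demands only once. In a stable set, the partners of all these guards must be present. At the level that matches the size of the set, there are too many of them to avoid a conflict.

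**Lemma 6.** *Fix any outcome of the core system.*

1. *With probability at least $0.99$, every stable set of the guarded system consists of a stable set $X$ of the core system with $|X|\le Q$, together with at most $dJ|X|$ partners.*
2. *Let $X$ be a fixed profitable set of the core system with $mM$ items. With probability at least $0.99$, adding the partners of all guards demanded by $X$ gives a profitable set of the guarded system.*

*Proof.* Every level $j$ satisfies $(j+2)/(3g)\ge2$. By Lemma 5, with probability tending to one as $q$ grows, no level $j$ has a conflict-free set of more than $q^j$ partners.

Consider a set of $s>Q$ core items, and let $j$ be the level with $q^j<s\le q^{j+1}$. Expose the $ds$ draws of these items at level $j$ one by one. Call a draw a *repeat* if it equals an earlier one. Given the past, each draw is a repeat with probability at most $ds/q^{j+2}\le d/q$. The probability that some set of $s$ core items has at least $ds/3=(J+1)s$ repeats is therefore at most
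$$q^{Js}\cdot2^{ds}\cdot(d/q)^{(J+1)s}=\big(2^dd^{J+1}/q\big)^s.$$
The sum over all $s$ tends to zero as $q$ grows. Assume that there is no such set, and that the above bound on conflict-free sets holds.

Take a stable set of the guarded system, and let $X$ be its set of core items. Partners demand only guards, so $X$ is stable in the core system. Suppose that $s:=|X|>Q$, and choose $j$ as above. A guard drawn $i\ge2$ times accounts for $i-1\ge i/2$ repeats. Hence, more than $ds-2ds/3\ge s>q^j$ guards of level $j$ are drawn exactly once by $X$. Their quota is 2, so all their partners belong to the stable set. Two of these partners are in conflict, a contradiction. Thus $|X|\le Q$.

If a partner belongs to the stable set, then its guard must also be demanded by $X$. There are at most $dJ|X|$ such guards. This proves the first statement.

For the second statement, each guard demanded by $X$ adds one to $\sum_r(\theta(r)-1)$, and its partner adds one to the number of items. It remains to exclude conflicts. A graph on $N$ vertices without 4-cycles has at most $N^{3/2}$ edges. Thus, two independent draws at the same level have conflicting partners with probability at most $2/q$. The probability of any conflict is at most $2J(dmM)^2/q\le0.01$. □

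We can now prove the main result. Its second part uses the randomized Exponential Time Hypothesis, which implies that no randomized algorithm detects $\ell$-cliques in $f(\ell)\cdot\nu^{o(\ell)}$ time (Chen et al. 2006).

**Theorem 7.** *For every fixed $g$,* SUFFICIENT-RADIUS VERTEX COVER *is hard on graphs of girth greater than $g$. Under the randomized Exponential Time Hypothesis, there is an $\varepsilon=\varepsilon(g)>0$ such that it cannot be solved on these graphs in $f(k)\cdot n^{O(k^\varepsilon)}$ time. Both statements also hold for the other three problems.*

*Proof.* We may assume $g\ge4$. Given an instance $H$ of UNIQUE CLIQUE, construct the guarded system. It has $O(q^{J+1})\subseteq O(Q^{5L})$ items and resources. By (3), the construction takes $f(\ell)\cdot\nu^{O(1)}$ time. The width is at most $w:=dJ+2$, and the conflict graph has girth greater than $g$.

Let $\sigma:=(1+dJ)\sigma_0$, and note that $mM\le\sigma_0$. By Lemmas 4 and 6, the following statements hold together with probability at least $0.9$.

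- Every stable set has at most $\sigma$ items.
- If $H$ has no $\ell$-clique, then only the empty set is stable.
- If $H$ has an $\ell$-clique, then some profitable set has at most $\sigma$ items.

Apply Lemma 2 to obtain $G$, $I_0$, and $k$. When the three statements hold, $k$ is sufficient for $G$, and $V(G)\setminus I_0$ is a minimum vertex cover exactly if $H$ has no $\ell$-clique.

Run the assumed algorithm on $(G,k)$, and stop it if it exceeds its time bound. Answer yes exactly if it returns a vertex cover smaller than $V(G)\setminus I_0$. If the algorithm is randomized, repeat it a constant number of times. This decides UNIQUE CLIQUE with bounded error.

For fixed $g$, both $w$ and $\sigma$ are polynomial in $\ell$. Thus $k\le\ell^{c}$ for a constant $c=c(g)$, and hardness follows from Lemma 3. For $\varepsilon:=1/(2c)$, a running time of $f(k)\cdot n^{O(k^\varepsilon)}$ would solve CLIQUE in $f(\ell)\cdot\nu^{O(\sqrt\ell)}$ time, since the reduction of Lemma 3 preserves $\ell$.

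Finally, under the promise, every $k$-optimal cover is minimum. Such a cover is found by at most $n+1$ calls to strict or permissive local search. Their error can be reduced by repetition, because improvements can be verified. Hence, the lower bounds carry over to the other three problems. □

## Forbidden Subgraphs

For a finite set $\mathcal F$ of graphs, let $\mathcal G(\mathcal F)$ be the class of graphs that contain no member of $\mathcal F$ as a subgraph. Let $h\ge4$ be an upper bound on the number of vertices of each member. We use the following description of swaps (Gaspers et al. 2012, Lemma 6).

**Observation 1.** *Call an independent set $X\subseteq C$ a violator if $|N(X)\setminus C|<|X|$. For every violator $X$, the set $(C\setminus X)\cup N(X)$ is a smaller vertex cover. An improving $k$-swap exists exactly if some violator satisfies $|X|+|N(X)\setminus C|\le k$.*

The tractable cases follow by combining published results.

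**Lemma 8.** *If $\mathcal F$ contains a spider forest, then* LS-VERTEX COVER *is FPT on $\mathcal G(\mathcal F)$. If $\mathcal F$ contains a forest, then* PERMISSIVE LS-VERTEX COVER *is FPT on $\mathcal G(\mathcal F)$.*

*Proof.* Every subdivision of a spider forest $F$ contains $F$. Hence, in the first case, the class excludes a topological minor and has bounded expansion (Nešetřil and Ossona de Mendez 2012). On such classes, first-order sentences with unary predicates can be evaluated in FPT time (Dvořák, Král', and Thomas 2013). The existence of an improving $k$-swap within a marked vertex set is expressed by a sentence that depends only on $k$. Unmarking vertices as long as the sentence remains true yields the swap.

A graph of minimum degree at least $h$ contains every forest on at most $h$ vertices. In the second case, the graphs are therefore $h$-degenerate. For graphs of bounded degeneracy, Lokshtanov et al. (2020) compute in FPT time a family of independent sets such that every independent set of size at most $k$ lies in some member. We now proceed as Gaspers et al. (2012) do. For each member $Y$, test whether $Y\cap C$ can be matched into $V(G)\setminus C$. If not, the matching algorithm yields a violator and thus a smaller cover. If all tests succeed, then no violator has at most $k$ vertices, and $C$ is $k$-optimal. □

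The next proof is the reduction of Gaspers et al. (2012) with longer subdivisions.

**Lemma 9.** *If $\mathcal F$ contains no spider forest, then* LS-VERTEX COVER *is W[1]-hard on $\mathcal G(\mathcal F)$.*

*Proof.* Let $(H,\ell)$ be an instance of CLIQUE with $\ell\ge4$, and let $m:=\binom\ell2$. Form the bipartite incidence graph between $E(H)$ and $V(H)$, and add $m-\ell-1$ vertices adjacent to all of $E(H)$. Subdivide every edge $2h$ times to obtain $G$. Every subgraph of $G$ on at most $h$ vertices is a spider forest, so $G\in\mathcal G(\mathcal F)$.

Let $C$ be the side of the bipartite graph $G$ that contains $E(H)$. The *block* of $e\in E(H)$ consists of $e$ and the vertices of $C$ on the subdivided edges at $e$. Every block has $\beta:=1+h(m-\ell+1)$ vertices. Set $k:=2m\beta-1$. If $X$ is the union of the blocks of $y\ge1$ edges that together have $v$ endpoints, then
$$|X|-|N(X)|=y-v-(m-\ell-1).$$
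Thus, the edges of an $\ell$-clique give an improving $k$-swap.

Conversely, suppose that an improving $k$-swap exists. By Observation 1, there is an inclusion-minimal violator $X$ with $|X|+|N(X)|\le k$. By minimality, $|N(X)|=|X|-1$, and every vertex of $N(X)$ has at least two neighbors in $X$. The subdivision vertices have degree two, so $X$ is a union of blocks. With $y$ and $v$ as above, we get $y\le m$ and $y-v=m-\ell$, and thus $v\le\ell$. For $2\le v<\ell$, we have $\binom v2-v<m-\ell$. Hence, $v=\ell$ and $y=m$, and the edges form an $\ell$-clique. □

**Theorem 10.** *Let $\mathcal F$ be a finite set of graphs. The following holds on $\mathcal G(\mathcal F)$.*

1. *If $\mathcal F$ contains a spider forest, then all four problems are FPT.*
2. *If $\mathcal F$ contains a forest but no spider forest, then* LS-VERTEX COVER *is W[1]-hard and the other three problems are FPT.*
3. *If $\mathcal F$ contains no forest, then all four problems are W[1]-hard under randomized reductions.*

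*Proof.* The first two cases follow from Lemmas 8 and 9. In the third case, every member of $\mathcal F$ has a cycle of length at most $h$. Thus, $\mathcal G(\mathcal F)$ contains all graphs of girth greater than $h$, and Theorem 7 applies. □

The classification extends to forbidden induced subgraphs once a biclique is excluded.

**Corollary 11.** *Let $s\ge2$ and let $\mathcal F$ be finite. Theorem 10 also holds for the class of graphs with no subgraph $K_{s,s}$ and no induced subgraph from $\mathcal F$.*

*Proof.* The hard instances above have no 4-cycle and contain no member of $\mathcal F$ even as a subgraph. The proof of Lemma 8 uses only bounded expansion and bounded degeneracy, respectively. Graphs with no subgraph $K_{s,s}$ have bounded degeneracy if they exclude a fixed induced forest (Kierstead and Penrice 1994). They have bounded expansion if they exclude all induced subdivisions of a fixed graph (Dvořák 2018). The latter applies to a forbidden spider forest, since it is an induced subgraph of each of its subdivisions. □

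## Conclusion

Assuming that CLIQUE has no randomized FPT algorithm, we determined which finite sets of forbidden subgraphs make large swap neighborhoods tractable for MINIMUM VERTEX COVER. Permissive search is easier than strict search exactly when a forest, but no spider forest, is forbidden. Asking only for some local optimum makes no further class of this kind tractable, even if all local optima are global. In the worst case, a small sufficient radius can be exploited when the degeneracy is bounded, while the absence of short cycles is not enough.

Three questions remain. First, our reduction is randomized, and it would be desirable to prove Theorem 7 from $\mathrm{FPT}\ne\mathrm{W}[1]$ alone. Second, our lower bound on the exponent is $k^{\varepsilon(g)}$, whereas the search tree algorithm has exponent $k/2$. Is a running time of $f(k)\cdot n^{o(k)}$ possible at large girth? Third, the classification does not cover infinite sets $\mathcal F$. Further tractable cases occur there, for example bipartite graphs for the three relaxations.

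## References

Bhattacharyya, A.; Bonnet, É.; Egri, L.; Ghoshal, S.; Karthik C. S.; Lin, B.; Manurangsi, P.; and Marx, D. 2021. Parameterized intractability of Even Set and Shortest Vector Problem. *J. ACM* 68(3).

Chen, J.; Huang, X.; Kanj, I. A.; and Xia, G. 2006. Strong computational lower bounds via parameterized complexity. *J. Comput. Syst. Sci.* 72(8).

Dvořák, Z. 2018. Induced subdivisions and bounded expansion. *Eur. J. Comb.* 69.

Dvořák, Z.; Král', D.; and Thomas, R. 2013. Testing first-order properties for subclasses of sparse graphs. *J. ACM* 60(5).

Erdős, P. 1959. Graph theory and probability. *Canad. J. Math.* 11.

Fellows, M. R.; Fomin, F. V.; Lokshtanov, D.; Rosamond, F. A.; Saurabh, S.; and Villanger, Y. 2012. Local search: Is brute-force avoidable? *J. Comput. Syst. Sci.* 78(3).

Gaspers, S.; Kim, E. J.; Ordyniak, S.; Saurabh, S.; and Szeider, S. 2012. Don't be strict in local search! In *Proc. AAAI '12*. Lemma numbering as in arXiv:1208.1688.

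Haemers, W. H. 1995. Interlacing eigenvalues and graphs. *Linear Algebra Appl.* 226–228.

Katzmann, M., and Komusiewicz, C. 2017. Systematic exploration of larger local search neighborhoods for the minimum vertex cover problem. In *Proc. AAAI '17*.

Kierstead, H. A., and Penrice, S. G. 1994. Radius two trees specify χ-bounded classes. *J. Graph Theory* 18(2).

Komusiewicz, C., and Morawietz, N. 2022a. Finding 3-swap-optimal independent sets and dominating sets is hard. In *Proc. MFCS '22*.

Komusiewicz, C., and Morawietz, N. 2022b. Parameterized local search for Vertex Cover: When only the search radius is crucial. In *Proc. IPEC '22*. Full version: arXiv:2605.07941.

Lin, B. 2018. The parameterized complexity of the k-Biclique problem. *J. ACM* 65(5).

Lokshtanov, D.; Panolan, F.; Saurabh, S.; Sharma, R.; and Zehavi, M. 2020. Covering small independent sets and separators with applications to parameterized algorithms. *ACM Trans. Algorithms* 16(3).

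Lubotzky, A.; Phillips, R.; and Sarnak, P. 1988. Ramanujan graphs. *Combinatorica* 8(3).

Marx, D., and Schlotter, I. 2011. Stable assignment with couples: Parameterized complexity and local search. *Discrete Optim.* 8(1).

Nešetřil, J., and Ossona de Mendez, P. 2012. *Sparsity: Graphs, Structures, and Algorithms*. Springer.

Raman, V., and Saurabh, S. 2008. Short cycles make W-hard problems hard: FPT algorithms for W-hard problems in graphs with no short cycles. *Algorithmica* 52(2).

Valiant, L. G., and Vazirani, V. V. 1986. NP is as easy as detecting unique solutions. *Theor. Comput. Sci.* 47.
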